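# On the Minimax Regret of Two-Stage Bandits with Expiring Arms and Reward-Only Feedback

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a two-stage bandit, a first stage shortlists $h$ of $k$ arms and a ranker plays one of them. Liu et al. (MobiHoc 2024) state a lower bound of order $\sqrt{nk/h}$ on the cost of the first stage over $n$ rounds. We determine how far this bound can be raised when each arm is available during one interval of rounds, and the first stage sees the rewards but neither the features nor the played arm. For $k\ge1024h$ and a ranker that plays the best shortlisted arm, we find the minimax regret at every horizon, up to logarithmic factors. It is $\min\{n,\sqrt{nk/h}\}$ if no arm expires. If arms may expire and the shortlist must be full, it is $\min\{n,\,n^{2/3}(k/h)^{1/3},\,\sqrt{nk}\}$, so the shortlist eventually saves only logarithmic factors. If the shortlist may be shorter than $h$, the last term becomes $\sqrt{nk}/h^{1/4}$. In that case we also give an upper bound for optimistic rankers that are still learning, such as LinUCB.

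**CCS CONCEPTS:** Theory of computation → Online learning theory.

**KEYWORDS:** Two-Stage Systems, Mortal Bandits, Minimax Lower Bounds

## 1 INTRODUCTION

Large recommender systems divide their work between a cheap retrieval stage and an accurate ranker [7]. The ranker may run on the user's device [9], where it can use features that the cloud never sees. The catalog also changes. Products sell out and advertisers exhaust their budgets, and the best items may be the first to go.

Liu et al. [16] model such systems as two-stage stochastic bandits. Their lower bound charges the first stage $\Omega(\sqrt{nk/h})$ in addition to the regret of the ranker. This rate has a natural explanation. With a good ranker, a group of $h$ arms behaves like a single arm, so the first stage faces only $k/h$ choices.

We ask how much of this saving survives when arms expire. The model of [16] lets the arm set vary with time, although its regret analysis treats a fixed set. We give each arm one lifetime and keep the ranker's choice on the device. Section 2.1 explains why hiding that choice is needed for the question to arise.

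The first difficulty lies in the lower bound. Suppose the means form $m$ layers, spaced $\varepsilon$ apart, which expire from the top down. Each layer hides one slightly better arm. Searching by groups costs about $k/(h\varepsilon)$ per layer, or $mk/(h\varepsilon)$ in total. The learner could instead locate the arms roughly by testing them one at a time, at a cost of about $k/(m\varepsilon)$. These costs balance at $m=\sqrt h$, which suggests the rate $\sqrt{nk}/h^{1/4}$. A proof must exclude every adaptive mixture of group sizes, including searches of a layer long before it reaches the top.

The second difficulty lies in the upper bound. A new arm can mask everything shortlisted beside it, and the first stage cannot tell which arm earned a reward.

For the lower bound, we show that testing many arms of one layer together requires information about the layers, and that this information costs regret. For the upper bound, we place arms in blocks that can only lose members, and give each slot a learner that tolerates masking. Our contributions are as follows.

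- For an exact ranker and $k\ge1024h$, we prove long-horizon lower bounds of $\Omega(\sqrt{nk/\log k})$ for full shortlists and $\Omega(\sqrt{nk}/h^{1/4})$ for shortlists of size at most $h$ (Theorem 3). They exceed $\sqrt{nk/h}$ by factors $\sqrt{h/\log k}$ and $h^{1/4}$.
- We match the lower bounds at every horizon, up to logarithmic factors (Theorems 1 and 2). Thus no further polynomial improvement is possible in this model.
- It follows that the requirement of exactly $h$ candidates, imposed in [16], can cost a factor $h^{1/4}$, up to logarithms.

## 2 PRELIMINARIES

We describe the system in Section 2.1 and define the rates in Section 2.2.

### 2.1 System Modeling

There are $k$ arms and $n\ge2$ rounds, and $1\le h\le k$. Arm $i$ has a feature vector $a_i\in\mathbb R^d$ and mean $\mu_i=\langle\theta^*,a_i\rangle\in[0,1]$, where $\|a_i\|,\|\theta^*\|\le1$. Each arm is *alive* during one interval of rounds. Means and lifetimes are fixed before play and may be related in any way. Let $\mathcal A_t$ be the set of alive arms, and put $f(S)=\max_{i\in S}\mu_i$, with $f(\emptyset)=0$.

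In round $t$, the first stage sees the labels in $\mathcal A_t$ and chooses a nonempty shortlist $S_t\subseteq\mathcal A_t$. The ranker plays $j_t\in S_t$, and the reward is
$$X_t=\mu_{j_t}+\eta_t,$$
where the $\eta_t$ are independent standard Gaussians. If $\mathcal A_t=\emptyset$, then $S_t=\emptyset$ and we read $\mu_{j_t}$ as $0$. The first stage knows $n,k,h$ and observes $X_t$. It does not observe $j_t$, the features, or future expiry dates.

The algorithms of [16] do observe $j_t$. With that feedback, a fixed arm set, $h\ge2$ and a ranker that plays the best candidate, the first stage can keep the last winner and add $h-1$ untested arms. Its regret is then at most $\lceil(k-1)/(h-1)\rceil$ for every $n$. We therefore hide $j_t$, which makes $\sqrt{nk/h}$ the correct baseline. Our results make no claim about the upper bounds of [16].

**Definition 1 (Shortlists).** A first stage is *rigid* if $|S_t|=\min\{h,|\mathcal A_t|\}$ in every round. It is *flexible* if it is only required that $|S_t|\le h$.

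**Definition 2 (Rankers).** A ranker has indices $U_t(i)$, determined before $S_t$ is chosen, and plays the shortlisted arm of largest index, breaking ties by label. It is *$\beta$-optimistic* if, for every first stage, with probability at least $1-1/n$,
$$0\le U_t(i)-\mu_i\le\beta/\sqrt{T_i(t-1)}\qquad\text{for all }t,i. \tag{1}$$
Here $T_i(t-1)$ counts the earlier plays of $i$, and the upper bound is infinite if there are none. We put
$$w_t(i)=\min\{1,|U_t(i)-\mu_i|\},\qquad R_2=\mathbb E\sum_{t=1}^n w_t(j_t).$$
The *exact* ranker has $U_t(i)=\mu_i$, so $\beta=R_2=0$.

For example, LinUCB uses $U_t(i)=\langle\hat\theta_t,a_i\rangle+b\|a_i\|_{V_t^{-1}}$, where $\hat\theta_t$ and $V_t$ are the ridge estimate and regularized design matrix before round $t$. By [1, Theorem 2 and Lemma 11], some $b=O(\sqrt{d\log n})$ gives $\|\hat\theta_t-\theta^*\|_{V_t}\le b$ for all $t$ with probability at least $1-1/n$, and $\sum_t\|a_{j_t}\|^2_{V_t^{-1}}=O(d\log n)$. Since $\|a_i\|^2_{V_t^{-1}}\le1/T_i(t-1)$, LinUCB is $2b$-optimistic, with $R_2=O(d\sqrt n\log n)$.

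### 2.2 Problem Formulation

The regret is measured against the best alive arm:
$$R(n)=\mathbb E\sum_{t=1}^n\big(f(\mathcal A_t)-\mu_{j_t}\big).$$
Our three rates are
$$\Psi_0=\min\Big\{n,\sqrt{nk/h}\Big\},$$
$$\Psi_{\rm flex}=\min\Big\{n,\ n^{2/3}(k/h)^{1/3},\ \sqrt{nk}/h^{1/4}\Big\},$$
$$\Psi_{\rm rig}=\min\Big\{n,\ n^{2/3}(k/h)^{1/3},\ \sqrt{nk}\Big\}.$$
They satisfy
$$1\le\Psi_0\le\Psi_{\rm flex}\le\Psi_{\rm rig}\le\min\{n,\sqrt{nk}\}\le\sqrt h\,\Psi_0. \tag{2}$$

The notation $\tilde O$ hides only absolute constants and powers of $\log(nk)$. We write
$$\Lambda=\log(2kn^2),\quad K=\lfloor\log_2k\rfloor+1,\quad L=\lceil\log_2(2kn)\rceil,\quad \rho(x)=\sqrt{2\Lambda/x},$$
with $\rho(0)=\infty$.

## 3 TWO-STAGE BANDITS

We treat rigid shortlists in Section 3.1 and flexible ones in Section 3.2.

### 3.1 Two-Stage Bandit with Rigid Shortlists

Arms are appended to a *list* and stay on it after they expire. Following Bentley and Saxe [3], we cut the list into consecutive *blocks*. Their lengths are the powers of two in the binary expansion of the list's length, longest first. A list has at most $K$ blocks at a time, and each arm belongs to at most $K$ blocks over the whole run.

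A newly created block $B$ is split into $\min\{s,|B|\}$ *pools* whose sizes differ by at most one. Each pool keeps a distribution $p$ on its members, initially uniform. After a pool of size $q$ makes its *main draw* $I\sim p$, it applies the fixed-share update [2, 11]
$$\hat\lambda(i)=\frac{\mathbb 1\{X_t<1/2,\ I=i\}}{p(i)},\qquad
p(i)\leftarrow\Big(1-\frac1n\Big)\frac{p(i)e^{-\varepsilon\hat\lambda(i)/q}}{\sum_xp(x)e^{-\varepsilon\hat\lambda(x)/q}}+\frac1{nq}. \tag{3}$$
All pools learn from the same reward. All draws in a round are independent given the past.

**Algorithm 1: Pooled Nomination.** *Input:* $\varepsilon$, with $s=\lfloor h/K\rfloor\ge1$. In each round:

1. Append the newly arrived arms to the list. A block is *active* if it has an alive member.
2. Choose $Z_t\subseteq\mathcal A_t$ so that $|Z_t|$ plus the number of pools meeting $\mathcal A_t\setminus Z_t$ equals $\min\{h,|\mathcal A_t|\}$.
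3. Each pool of an active block draws $I\sim p$. It nominates $I$ if $I\in\mathcal A_t\setminus Z_t$, and otherwise its first member in that set, if any.
4. Shortlist $Z_t$ and the nominees. Update the pools that drew, using (3).

Step 2 is always possible. The count is at most $\min\{h,|\mathcal A_t|\}$ for $Z_t=\emptyset$. It rises by zero or one when an arm is added, and it ends at $|\mathcal A_t|$.

For long horizons we use a simpler rule, **Cover-UCB**. Keep the alive arms in an array. Append each arrival, and fill the cell of an expired arm with the last entry. The current *cover* consists of the complete runs of cells $1,\dots,h$; $h+1,\dots,2h$; and so on, together with the last $\min\{h,|\mathcal A_t|\}$ cells. Treat each such set of arms as one arm of a sleeping bandit [14]. Shortlist the set in the current cover that maximizes its average reward plus $\rho(\text{number of its plays})$.

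### 3.2 Two-Stage Bandit with Flexible Shortlists

A flexible first stage can test an arm by shortlisting it alone. Let $n_i$ count the screening rounds spent on arm $i$, and let $\hat\mu_i$ be their average reward, initially $0$. An arm is *screened* once $n_i=r$. We keep one list for each integer and sort screened arms into these lists by their estimates.

**Algorithm 2: Screened Nomination.** *Input:* $\varepsilon$ and an integer $r\ge1$, with $W=\rho(r)$ and $s=\lfloor h/(2K(L+2))\rfloor\ge1$. In each round with $\mathcal A_t\ne\emptyset$:

1. Let $y_t$ be the largest $\hat\mu_i$ of an alive screened arm, or $-\infty$ if there is none.
2. *Screening round.* If some alive unscreened arm has $\hat\mu_i+\rho(n_i)\ge y_t-W$, shortlist only the one maximizing $\hat\mu_i+\rho(n_i)$, and update its statistics. If it is now screened, append it to list $\lfloor\hat\mu_i/2W\rfloor$.
3. *Nomination round.* Otherwise, the *active* blocks are those with an alive member in lists $\lfloor y_t/2W\rfloor$ and $\lfloor y_t/2W\rfloor-1$. Each of their pools makes a main draw $I\sim p$, then $L$ further draws from $p$, and one uniform draw. Replace each expired draw by the first alive member of its pool, or discard it if there is none. Shortlist the resulting arms, and update these pools by (3).

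We also allow $r=0$. This means that there is no screening: arms join a single list on arrival, and step 3 is applied to that list.

The extra draws in step 3 serve only to control the errors of a learning ranker. The shortlist has at most $2Ks(L+2)\le h$ arms.

## 4 REGRET ANALYSIS

This section states the lemmas and theorems. Appendix A contains all proofs.

### 4.1 Upper Bound of Algorithm 1

A block gains no members, so its best alive mean can only fall. We measure how often it must fall by $\varepsilon$.

**Definition 3.** A block $B$ is *$M$-simple* if the rounds from its creation onward in which it has an alive member can be split into at most $M$ intervals with the following property. On each interval, one fixed member is alive and has mean at least $f(B\cap\mathcal A_t)-\varepsilon$ throughout.

Let $\tau$ be the first round in which (1) fails, or $\infty$. The *counted rounds* of $B$ are the rounds $t<\tau$ in which it is active. Put $\Delta_t(B)=\big(f(B\cap\mathcal A_t)-\mu_{j_t}\big)_+$.

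**Lemma 1 (Regret of the Blocks).** *A block whose means lie in an interval of length $V$ is $(\lfloor V/\varepsilon\rfloor+1)$-simple. If no arm expires, every block is $1$-simple. For $1/n\le\varepsilon\le1$, Algorithm 1 with the exact ranker and Algorithm 2 with a $\beta$-optimistic ranker both satisfy*
$$\mathbb E\sum_{B\ M\text{-simple}}\ \sum_{t\text{ counted}}\Delta_t(B)\le18K\Big(\frac{Mk(\Lambda+\beta^2)}{s\varepsilon}+\varepsilon n+R_2\Big). \tag{4}$$

Each of the $M$ intervals thus costs one search through a pool, and pools are about $s$ times smaller than blocks.

**Lemma 2.** *Cover-UCB is rigid. With the exact ranker, its regret is $\tilde O(\min\{n,\sqrt{nk}\})$.*

**Theorem 1 (Rigid Upper Bound).** *With the exact ranker, there is a rigid first stage with $R(n)=\tilde O(\Psi_{\rm rig})$ on every instance. There is also one with $R(n)=\tilde O(\Psi_0)$ on every instance in which no arm expires.*

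### 4.2 Upper Bound of Algorithm 2

Screening lowers $M$ from about $1/\varepsilon$ to about $W/\varepsilon$.

**Lemma 3 (Screening).** *For $r\ge1$, the following hold together with probability at least $1-1/n$.*

1. *The screening rounds have total regret at most $k(1+8\sqrt{2\Lambda r})$.*
2. *In each nomination round, every best alive arm lies in an active block.*
3. *The means in each list lie in an interval of length $4W$.*

Ignoring logarithms, the regret with an exact ranker is now $k/W+kW/(h\varepsilon^2)+\varepsilon n$. The first two terms balance at $W=\varepsilon\sqrt h$.

**Theorem 2 (Flexible Upper Bound).** *There is a flexible first stage such that, on every instance and with every $\beta$-optimistic ranker,*
$$R(n)=\tilde O\big((1+\beta^2)\Psi_{\rm flex}+R_2\big).$$
*There is also one satisfying this bound with $\Psi_0$ in place of $\Psi_{\rm flex}$ on every instance in which no arm expires.*

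### 4.3 Lower Bound

**The instance.** Take integers $m,u\ge1$ and $g\ge2$ with
$$m\le h,\qquad m^2\le u,\qquad g\le\frac{k}{512h},\qquad N:=mug\le n. \tag{5}$$
Put $\varepsilon=(32u)^{-1/2}$ and $v_\ell=\varepsilon\max\{m-\ell,0\}$. Split the first $N$ rounds into $m$ *phases* of length $ug$, and let $\ell(t)$ be the phase of round $t$. We ignore later rounds.

Each arm independently receives a uniform depth $D_i\in\{1,\dots,2m\}$. Let $\mathcal L_\ell=\{i:D_i=\ell\}$ be the $\ell$th *layer*. In each nonempty layer $\ell\le m$, independently choose a uniform *needle* $z_\ell$. The needle has mean $v_\ell+\varepsilon$, and every other arm $i$ has mean $v_{D_i}$. All means lie in $[0,m\varepsilon]\subseteq[0,1]$.

All arms are alive in round 1. For $\ell<m$, layer $\ell$ expires at the end of phase $\ell$. The other layers never expire. We take $d=1$, $\theta^*=1$, $a_i=\mu_i$ and the exact ranker.

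**Three laws.** Fix a deterministic first stage. We compare three joint laws of the depths, needles and rewards. They differ only in the conditional mean of $X_t$:
$$\mathbb P:\ f(S_t),\qquad\tilde{\mathbb P}:\ v_{\ell(t)}+\varepsilon\mathbb 1\{z_{\ell(t)}\in S_t\},\qquad\mathbb Q:\ v_{\ell(t)}.$$
The indicator is zero if the layer is empty. The true law is $\mathbb P$, and under $\mathbb Q$ the rewards reveal nothing.

**Definition 4.** The *front* of round $t$ is $F_t=\{i\in S_t:D_i=\min_{x\in S_t}D_x\le m\}$. An arm is *saturated* if it lies in the front in at least $u$ rounds. Let $Y$ be the number of saturated arms. Phase $\ell$ is *lost* if $\mathcal L_\ell\ne\emptyset$ and $z_\ell$ is not saturated. Let $\Phi$ be the fraction of lost phases.

A needle's extra $\varepsilon$ affects the reward only when the needle is in the front. The next lemma shows that saturating many arms requires information.

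**Lemma 4 (Few Saturated Arms).** *For $\mathbb M\in\{\mathbb P,\tilde{\mathbb P}\}$,*
$$\mathbb E_{\mathbb M}Y\le2\,\mathrm{KL}(\mathbb M\|\mathbb Q)+6gh.$$

The learner also cannot reserve its tests for the needles.

**Lemma 5 (Many Lost Phases).** *For $\mathbb M\in\{\mathbb P,\tilde{\mathbb P}\}$,*
$$\mathbb E_{\mathbb M}\Phi\ge\frac34-\frac{8\,\mathbb E_{\mathbb M}Y}{k}.$$

It remains to bound the information. A flexible learner pays for it in regret. A rigid learner can hardly obtain it, because its shortlists almost always meet the top layer.

**Lemma 6.** *Suppose that $m^2\le h$, or that the first stage is rigid and $m\le h/(24\log k)$. Then the expected regret under $\mathbb P$ is at least $\varepsilon N/4$.*

**Theorem 3 (Minimax Lower Bounds).** *There is an absolute constant $c>0$ such that the following hold for $k\ge1024h$, $n\ge2$ and the exact ranker.*

1. *Every flexible first stage has $R(n)\ge c\,\Psi_0$ on some instance in which no arm expires.*
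2. *Every flexible first stage has $R(n)\ge c\,\Psi_{\rm flex}$ on some instance.*
3. *Every rigid first stage has $R(n)\ge c\min\{n,\ n^{2/3}(k/h)^{1/3},\ \sqrt{nk/\log k}\}$ on some instance.*

*The first stage may be randomized. The instances have $d=1$, and all their arms are alive in round 1.*

The same bounds hold, less an additive $1$, when the ranker is LinUCB. On these instances its index is $a_i(\hat\theta_t+b/\sqrt{V_t})$. The second factor is at least $1$ on its confidence event, so on that event it makes the same choices as the exact ranker.

## 5 COMPARISON OF THE RATES

A first stage with $h=1$ needs about $k/\delta^2$ rounds to bring its average regret down to a small $\delta$. The table shows how much a larger shortlist shortens this time in the worst case. It follows from Theorems 1–3, assumes the exact ranker and $k\ge1024h$, and omits logarithmic factors.

| Catalog | Shortlist | Minimax regret | Speed-up over $h=1$ |
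|---|---|---|---|
| No expiry | Rigid or flexible | $\Psi_0$ | $h$ |
| Expiry | Flexible | $\Psi_{\rm flex}$ | $\max\{h\delta,\sqrt h\}$ |
| Expiry | Rigid | $\Psi_{\rm rig}$ | $\max\{h\delta,1\}$ |

Arrivals alone preserve the full speed-up, and expiry alone produces the full loss. The rigid and flexible rates separate at $n=k\sqrt h$. By $n=kh^2$, a rigid shortlist has no polynomial advantage over a single slot.

## 6 RELATED WORK

### 6.1 Two-Stage Recommender Systems

The closest work is Liu et al. [16]. It supplies the two-stage protocol, the first stage without features, the requirement of exactly $h$ candidates, and the benchmark $\sqrt{nk/h}$. Our proofs do not use its theorems.

Hron et al. [12, 13] study several nominators, each responsible for a pool of items. They show that independent LinUCB learners can have linear regret, and they repair this by sending statistics from the ranker [12]. We borrow their pools, but our learners receive only the reward. Running one adversarial bandit per slot goes back to Radlinski et al. [18].

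### 6.2 Bandits with Changing Arms or Maximum Feedback

Changing arm sets appear in sleeping bandits [14], mortal bandits [6], dying experts [20] and bandits with arriving arms [22]. In these models the learner selects the played arm itself.

Besbes et al. [4] obtain $n^{2/3}$ regret for drifting means by hiding a new best arm in each phase. Seznec et al. [19] treat decreasing means. Our descending phases follow this pattern, and $n^{2/3}(k/h)^{1/3}$ is the drifting rate for $k/h$ fixed groups. Here, however, no mean changes, and the learner can split and rebuild its groups. Lemmas 4–6 control that freedom, which determines where the $n^{2/3}$ regime ends.

Rewards given by a maximum are studied for fixed arm sets in [10, 17, 21], where the maximum is taken over realized rewards. Guan [10] finds a $\sqrt{nk/h}$ regime, in our notation, for correlated rewards with winner feedback. That paper also considers forcing exactly $h$ probes when only the winner's label is seen. Feige and Tennenholtz [8] show that queries of one fixed size weaken offline submodular maximization. We know of no earlier result giving the $h^{-1/4}$ rate, or the loss of the shortlist's advantage under expiry.

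## 7 CONCLUSION

With reward-only feedback, an exact ranker and $k\ge1024h$, the rate $\sqrt{nk/h}$ is correct up to logarithms when no arm expires. With expiry, the long-horizon rate becomes $\sqrt{nk}/h^{1/4}$ for flexible shortlists and $\sqrt{nk}$ for rigid ones, again up to logarithms. Two questions remain open. Our upper bounds do not cover arms that leave and return, and our lower bounds do not cover rankers that deliberately play poor arms to signal to the first stage.

## A APPENDIX

### A.1 Related Proofs for Theorem 1

Fix the instance. Write $\mathbb E_t$ and $\Pr_t$ for conditioning on everything before the draws of round $t$. For a pool with main draw $I\sim p_t$, let
$$\lambda_t(x)=\Pr\nolimits_t(X_t<1/2\mid I=x),\qquad G_t(i)=\langle p_t,\lambda_t\rangle-\lambda_t(i).$$
The first lemma is the usual fixed-share estimate.

**Lemma 7.** *Consider a pool of size $q$. Let a member $i$ and an interval of rounds be determined when its block is created. Let $\mathcal T$ be the counted rounds in that interval. Conditionally on the history at creation,*
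$$\mathbb E\sum_{t\in\mathcal T}G_t(i)\le\frac{2q\Lambda}{\varepsilon}+\frac\varepsilon2\,\mathbb E|\mathcal T|.$$

*Proof.* Put $\gamma=\varepsilon/q$. We use $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and $-\log(1-1/n)\le2/n$. An update (3) from $p$ to $p'$ then satisfies
$$\gamma\big(\langle p,\hat\lambda\rangle-\hat\lambda(i)\big)\le\log\frac{p'(i)}{p(i)}+\frac2n+\frac{\gamma^2}2\langle p,\hat\lambda^2\rangle.$$
The rounds of $\mathcal T$ are consecutive updates, and $p(i)\ge1/(nq)$ always. Hence the first two terms on the right sum to at most $\log(nq)+2\le2\Lambda$.

Membership of $t$ in $\mathcal T$ is determined before the draws of round $t$. Also, $\mathbb E_t\hat\lambda=\lambda_t$ and $\mathbb E_t\langle p,\hat\lambda^2\rangle\le q$. Take expectations and divide by $\gamma$. ∎

**Lemma 8.** *In the setting of (4), let $t$ be a counted round of $B$. Let $i\in B\cap\mathcal A_t$ satisfy $\mu_i\ge f(B\cap\mathcal A_t)-\varepsilon$, and let its pool have size $q$. Then*
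$$\mathbb E_t\Delta_t(B)\le3G_t(i)+5\varepsilon+3\,\mathbb E_tw_t(j_t)+3q\,\mathbb E_t\big[w_t(i)\mathbb 1\{j_t=i,\ w_t(i)>\varepsilon\}\big].$$

*Proof.* Write $w=w_t$, and let $\mathrm{top}(S)$ be the ranker's choice from $S$ in round $t$. Let $S'$ be the shortlist obtained by changing the pool's main draw to $i$ and keeping all other draws. Put $j'=\mathrm{top}(S')$ and $\bar\mu=\max\{f(B\cap\mathcal A_t),\mu_{j_t}\}$.

The set $S'$ contains $i$ and $S_t\setminus B$, so $f(S')\ge\bar\mu-\varepsilon$. By (1), $\mu_{j'}\ge\bar\mu-\varepsilon-w(j')$.

The function $\psi(x)=\Pr(x+\eta_t<1/2)$ has slope between $-1/2$ and $-1/3$ on $[0,1]$. Since $\bar\mu-\mu_{j_t}=\Delta_t(B)$, comparing both terms with $\psi(\bar\mu)$ gives
$$\psi(\mu_{j_t})-\psi(\mu_{j'})\ge\tfrac13\Delta_t(B)-\tfrac12\big(\varepsilon+w(j')\big).$$
The left side has conditional mean $G_t(i)$. Therefore
$$\mathbb E_t\Delta_t(B)\le3G_t(i)+\tfrac32\varepsilon+\tfrac32\,\mathbb E_tw(j'). \tag{6}$$
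This proves the lemma for the exact ranker.

For Algorithm 2 we must bound $\mathbb E_tw(j')$. Let $T$ be the set of arms produced by all draws except the pool's main draw, so that $S'=T\cup\{i\}$. For an arm $j$, let $\pi(j)$ be the probability that the arm produced by the main draw does not outrank $j$. Given $T$, we have $j_t=\mathrm{top}(T)$ with probability $\pi(\mathrm{top}(T))$.

The set $\{j:\pi(j)<1/2\}$ is closed downward in the ranking, and a draw from $p_t$ produces one of its members with probability below $1/2$. If $\mathrm{top}(T)$ lies in this set, so do the arms produced by all $L$ further draws. Thus, for every function $\chi$ from arms to $[0,1]$,
$$\mathbb E_t\chi(\mathrm{top}(T))\le2\,\mathbb E_t\chi(j_t)+2^{-L}. \tag{7}$$

Next, let $T_0$ be defined like $T$, but without the pool's uniform draw. The event $j'=i$ implies $\mathrm{top}(T_0\cup\{i\})=i$. The latter event is independent of the uniform draw, and it implies $\mathrm{top}(T)=i$ when that draw is $i$. Hence
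$$\Pr\nolimits_t(j'=i)\le q\Pr\nolimits_t(\mathrm{top}(T)=i).$$

Since $j'$ is either $\mathrm{top}(T)$ or $i$, two applications of (7) give
$$\mathbb E_tw(j')\le2\,\mathbb E_tw(j_t)+\varepsilon+2q\,w(i)\mathbb 1\{w(i)>\varepsilon\}\Pr\nolimits_t(j_t=i)+(q+1)2^{-L}.$$
The last term is at most $1/n\le\varepsilon$. Substitute into (6). ∎

**Proof of Lemma 1.** Cover the means of $B$ by $\lfloor V/\varepsilon\rfloor+1$ half-open bands of length $\varepsilon$. All members have arrived when $B$ is created, so $f(B\cap\mathcal A_t)$ is nonincreasing afterwards. It therefore lies in each band during an interval of rounds. The member of that band that expires last is alive and within $\varepsilon$ of the best throughout this interval. If no arm expires, the best member serves for all rounds.

We now prove (4). If $|B|\le s$, every alive member is shortlisted whenever $B$ is active. Then $\Delta_t(B)\le w_t(j_t)$ in each counted round.

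If $|B|>s$, its pools have size $q\le2|B|/s$. Whether $B$ is $M$-simple is determined by the fixed instance and the history at creation. So are the intervals of Definition 3 and their arms. Apply Lemmas 7 and 8 on each interval. By (1),
$$\sum_{t<\tau}w_t(i)\mathbb 1\{j_t=i,\ w_t(i)>\varepsilon\}\le1+\sum_{1\le x<\beta^2/\varepsilon^2}\frac{\beta}{\sqrt x}\le1+\frac{2\beta^2}{\varepsilon}.$$
In expectation, each interval therefore contributes at most $9q(\Lambda+\beta^2)/\varepsilon$, plus $7\varepsilon+3w_t(j_t)$ for each of its counted rounds. Finally, $\sum_B|B|\le Kk$, and at most $2K$ blocks are active in a round. Summing gives (4). ∎

**Proof of Lemma 2.** Every set in the cover has size $\min\{h,|\mathcal A_t|\}$, and one of them contains a best alive arm. An arrival creates at most one new set, and an expiry creates at most two. So at most $3k$ sets occur. They are determined by the lifetimes, and each set $S$ has the fixed mean $f(S)$.

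By the Gaussian tail bound, with probability at least $1-3/n$ the average of the first $x$ rewards of every set is within $\rho(x)$ of its mean, for all $x\le n$. On this event, a set already played $x\ge1$ times costs at most $2\rho(x)$ when chosen. Summing and applying Cauchy–Schwarz gives
$$R(n)\le3+3k+4\sqrt{6\Lambda kn}.$$
For $n<k$, use $R(n)\le n$. ∎

**Proof of Theorem 1.** If $n\le k/h$, all three rates equal $n$ and there is nothing to prove. If $h<K$, Lemma 2 and (2) give both claims.

Otherwise $s\ge h/(2K)$. In Algorithm 1, every best alive arm lies in an active block. So (4) bounds $R(n)$ whenever all blocks are $M$-simple.

Take $\varepsilon=(k/(hn))^{1/3}$ and $M=\lfloor1/\varepsilon\rfloor+1$. Then $R(n)=\tilde O(n^{2/3}(k/h)^{1/3})$. Use Cover-UCB instead when $\sqrt{nk}$ is smaller. If no arm expires, take $M=1$ and $\varepsilon=\sqrt{k/(hn)}$. ∎

### A.2 Related Proofs for Theorem 2

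**Proof of Lemma 3.** With probability at least $1-1/n$, we have $|\hat\mu_i-\mu_i|\le\rho(n_i)$ for all arms at all times. Assume this event.

Let $i$ be played in a screening round. If a best alive arm is unscreened, then $f(\mathcal A_t)\le\hat\mu_i+\rho(n_i)$. Otherwise,
$$f(\mathcal A_t)\le y_t+W\le\hat\mu_i+\rho(n_i)+2W.$$
Since $W\le\rho(n_i)$, the round costs at most $\min\{1,4\rho(n_i)\}$. Summing over $n_i<r$ and over the arms proves claim 1.

In a nomination round, every alive unscreened arm has $\mu_i<y_t-W\le f(\mathcal A_t)$. So every best alive arm is screened, and its estimate lies in $[y_t-2W,y_t]$. This proves claim 2.

Estimates in one list differ by less than $2W$, which proves claim 3. ∎

**Proof of Theorem 2.** Again assume $n>k/h$. If $h<2K(L+2)$, run Cover-UCB with shortlists of size one. The ranker then has no choice, and Lemma 2 and (2) suffice.

Otherwise $s\ge h/(4K(L+2))$. The event $\tau\le n$ and the failure of Lemma 3 add at most $2$ to the expected regret.

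With $r=0$, the parameter choices in the proof of Theorem 1 apply. They give the claim without expiry. They also give the general claim for $n\le k\sqrt h$, where $\Psi_{\rm flex}=n^{2/3}(k/h)^{1/3}$.

For $n>k\sqrt h$, take
$$r=\Big\lceil\frac{n}{k\sqrt h}\Big\rceil,\qquad\varepsilon=\Big(\frac{k}{n\sqrt h}\Big)^{1/2},\qquad M=\Big\lfloor\frac{4W}{\varepsilon}\Big\rfloor+1\le4\sqrt{2\Lambda h}+1.$$
On the event of Lemma 3, all blocks are $M$-simple. On that event, the regret of each nomination round equals $\Delta_t(B)$ for some active block $B$. Hence
$$R(n)\le2+k\big(1+8\sqrt{2\Lambda r}\big)+18K\Big(\frac{Mk(\Lambda+\beta^2)}{s\varepsilon}+\varepsilon n+R_2\Big).$$
Each of $k\sqrt r$, $k/(\sqrt h\,\varepsilon)$ and $\varepsilon n$ is $O(\sqrt{nk}/h^{1/4})$. ∎

### A.3 Related Proofs for Theorem 3

We use three standard facts [5, 15].

- If two laws differ only in the conditional means of unit-variance Gaussian rewards, their divergence is half the expected sum of the squared differences of these means. The expectation is under the first law. The same identity holds up to a stopping time.
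- Pinsker's inequality: the total variation distance is at most $\sqrt{\mathrm{KL}/2}$.
- The Donsker–Varadhan inequality: $\mathbb E_{\mathbb M}Z\le\mathrm{KL}(\mathbb M\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^Z$ for bounded $Z$.

By the Chernoff bound, each layer satisfies
$$\Pr\big(|\mathcal L_\ell|<k/(4m)\big)\le e^{-k/(16m)}. \tag{8}$$
Note also that (5) implies $k\ge1024h\ge1024m$.

**Proof of Lemma 4.** For a fixed set $\Gamma\subseteq\{1,\dots,N\}$, put $Z_\Gamma=|\bigcup_{t\in\Gamma}F_t|$ and $\kappa=e^{1+2h/m}$. We first show that
$$\mathbb E_{\mathbb Q}e^{Z_\Gamma}\le\kappa^{|\Gamma|}. \tag{9}$$

Under $\mathbb Q$ the rewards are independent of the depths, so we may condition on them. Then $S_t$ is a function of $\mathcal L_1,\dots,\mathcal L_{\ell(t)-1}$.

Reveal the layers $\ell=1,\dots,m$ in order. When we reach layer $\ell$, the sets $S_t$ with $\ell(t)\le\ell$ are known. Visit in order those $t\in\Gamma$ with $\ell(t)\le\ell$ for which $S_t$ meets no earlier layer. At each visit, examine the arms of $S_t$ not yet examined for this layer, and reveal which of them lie in $\mathcal L_\ell$. Call these arms *hits*. After the last visit, reveal the rest of $\mathcal L_\ell$.

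Given everything revealed so far, the number $H$ of hits in a visit is binomial. It has at most $h$ trials and success probability $1/(2m-\ell+1)\le1/m$. Conditioning on the position of the first hit gives
$$\mathbb E[e^H\mid H>0]\le e\Big(1+\frac{e-1}{m}\Big)^h\le\kappa.$$
The product of the factors $e^H\kappa^{-\mathbb 1\{H>0\}}$ over successive visits is therefore a supermartingale.

Every arm of $\bigcup_{t\in\Gamma}F_t$ is a hit in some visit. Each $t\in\Gamma$ has at most one visit with $H>0$, because it is never visited afterwards. So the final product is at least $e^{Z_\Gamma}\kappa^{-|\Gamma|}$, which proves (9).

The Donsker–Varadhan inequality now gives
$$\mathbb E_{\mathbb M}Z_\Gamma\le\mathrm{KL}(\mathbb M\|\mathbb Q)+|\Gamma|(1+2h/m).$$
Average this over a random $\Gamma$ that contains each round independently with probability $1/u$. A saturated arm is counted in $Z_\Gamma$ with probability at least $1-(1-1/u)^u\ge1/2$. Also $\mathbb E|\Gamma|=mg$, and $mg(1+2h/m)\le3gh$. ∎

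**Proof of Lemma 5.** Fix $\ell\le m$. Condition on the depths, with $\mathcal L_\ell\neq\emptyset$, and on the other needles. For $x\in\mathcal L_\ell$, let $\mathbb M_x$ be the conditional law when $z_\ell=x$.

Take distinct $x,y\in\mathcal L_\ell$. For any shortlist, the reward means under $\mathbb M_x$ and $\mathbb M_y$ differ by at most $\varepsilon$. They differ only if the front contains $x$ or $y$. For $\mathbb P$, this is because every arm of an earlier layer has mean at least $v_\ell+\varepsilon$. For $\tilde{\mathbb P}$, they can differ only in phase $\ell$, when no earlier layer is alive.

Stop as soon as $x$ or $y$ has been in the front $u$ times, or at round $N$. Fronts depend only on the depths and shortlists, so this is the same stopping rule under both laws. The means differ in at most $2u$ rounds up to this time. The stopped laws thus have divergence at most $u\varepsilon^2=1/32$, and total variation distance at most $1/8$.

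Let $E_x$ be the event that $x$ has been in the front $u$ times when we stop. If $x$ is saturated, then $E_x$ occurs or $y$ is saturated. Since $\mathbb M_x(E_x)\le\mathbb M_y(E_x)+1/8$,
$$\mathbb M_x(x\text{ saturated})\le\mathbb M_y(x\text{ saturated})+\mathbb M_x(y\text{ saturated})+\tfrac18.$$
This also holds for $x=y$.

Let $Y_\ell$ count the saturated arms of $\mathcal L_\ell$. Averaging over independent uniform $x,y\in\mathcal L_\ell$ bounds the conditional probability that $z_\ell$ is saturated by $1/8$ plus twice the conditional mean of $Y_\ell/|\mathcal L_\ell|$. The right side of (8) is at most $1/8$. Removing the conditioning, we obtain
$$\mathbb M(\text{phase }\ell\text{ is not lost})\le\frac14+\frac{8m}{k}\,\mathbb E_{\mathbb M}Y_\ell.$$
Average over $\ell$ and use $\sum_\ell Y_\ell=Y$. ∎

**Proof of Lemma 6.** Put $\delta_t=f(\mathcal A_t)-f(S_t)$ and $\bar R=\mathbb E_{\mathbb P}\sum_{t\le N}\delta_t$.

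During phase $\ell$, the needle $z_\ell$ is in the front whenever it is shortlisted, and every other alive arm has mean at most $v_\ell$. In a lost phase, the needle is therefore absent in at least $ug-u\ge ug/2$ rounds, each costing at least $\varepsilon$. Thus
$$\bar R\ge\tfrac12\,\varepsilon N\,\mathbb E_{\mathbb P}\Phi. \tag{10}$$
We will also use $N\varepsilon^2=mg/32\le gh/32$ and $gh\le k/512$.

*Case 1: $m^2\le h$.* If $\mathcal L_{\ell(t)}\ne\emptyset$, then $f(S_t)-v_{\ell(t)}=\varepsilon-\delta_t$ with $0\le\delta_t\le m\varepsilon$. Hence
$$\big(f(S_t)-v_{\ell(t)}\big)^2\le\varepsilon^2+m\varepsilon\,\delta_t.$$
An empty layer has probability at most $e^{-k/(2m)}\le e^{-2m}\le m^{-2}$, and the square is always at most $m^2\varepsilon^2$. It follows that
$$2\,\mathrm{KL}(\mathbb P\|\mathbb Q)\le2N\varepsilon^2+m\varepsilon\bar R.$$

Suppose that $\bar R<\varepsilon N/4$. Then $m\varepsilon\bar R<m^2g/128\le gh/128$. Lemma 4 gives $\mathbb E_{\mathbb P}Y\le7gh\le k/64$, and Lemma 5 gives $\mathbb E_{\mathbb P}\Phi\ge5/8$. This contradicts (10).

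*Case 2: the first stage is rigid and $m\le h/(24\log k)$.* We have $2\,\mathrm{KL}(\tilde{\mathbb P}\|\mathbb Q)\le N\varepsilon^2\le gh$. Lemmas 4 and 5 give $\mathbb E_{\tilde{\mathbb P}}\Phi\ge5/8$. We transfer this bound to $\mathbb P$.

The reward means under $\mathbb P$ and $\tilde{\mathbb P}$ agree when $S_t$ meets $\mathcal L_{\ell(t)}$. Otherwise they differ by at most $m\varepsilon$.

Fix $t$ and write $\ell=\ell(t)$. Under $\tilde{\mathbb P}$, the set $S_t$ is determined by the earlier layers, the needles $z_1,\dots,z_\ell$ and the noise. Condition on these and on the size $\sigma=|\mathcal L_\ell|$, and suppose that $\sigma\ge k/(4m)$. Then $\mathcal L_\ell\setminus\{z_\ell\}$ is a uniform subset of $\mathcal A_t\setminus\{z_\ell\}$ of size $\sigma-1\ge k/(8m)$.

If $z_\ell\in S_t$, the shortlist meets the layer. If not, then $S_t\ne\mathcal A_t$, so rigidity gives $|S_t|=h$. The shortlist then misses the layer with probability at most
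$$(1-h/k)^{\sigma-1}\le e^{-h/(8m)}.$$
Together with (8), this yields $\tilde{\mathbb P}(S_t\cap\mathcal L_\ell=\emptyset)\le2e^{-h/(8m)}\le2k^{-3}$. Consequently,
$$\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P)\le\frac{Nm^2\varepsilon^2}{k^3}=\frac{m^3g}{32k^3}\le\frac1{32}.$$
By Pinsker's inequality, $\mathbb E_{\mathbb P}\Phi\ge5/8-1/8=1/2$. Now apply (10). ∎

**Proof of Theorem 3.** The distribution of the instance does not depend on the first stage. Lemma 6 therefore extends to randomized first stages by conditioning on their randomness, and some fixed instance has at least the average regret.

For claims 1, 2 and 3, respectively, put
$$m_0=1,\qquad m_0=\sqrt h,\qquad m_0=\max\Big\{1,\frac{h}{24\log k}\Big\}.$$
Choose
$$g=\min\Big\{n,\Big\lfloor\frac{k}{512h}\Big\rfloor\Big\},\qquad m=\big\lfloor\min\{(n/g)^{1/3},m_0\}\big\rfloor,\qquad u=\Big\lfloor\frac{n}{gm}\Big\rfloor.$$
These integers satisfy $g\ge2$, $m\ge1$ and (5). One of the hypotheses of Lemma 6 holds in each case, since $m=1$ always satisfies the first. For $m=1$, no arm expires.

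Using $\lfloor x\rfloor\ge x/2$ for $x\ge1$, we get
$$R(n)\ge\frac{\varepsilon N}{4}\ge\frac{mg\sqrt u}{23}\ge\frac1{23}\sqrt{\frac{ngm}{2}}\ge\frac1{46}\min\big\{n^{2/3}g^{1/3},\sqrt{ngm_0}\big\}.$$
If $g=n$, this is $n/46$. Otherwise $g\ge k/(1024h)$, and substituting $m_0$ gives the three claims. ∎
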